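\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Three Arms Suffice: Adversarial Multi-dueling Bandits\\ under Random Utility Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adversarial multi-dueling bandits under random utility models. The utilities of $K$ arms change arbitrarily within $[0,B]$. In each round the learner offers $m$ arms, earns the utility of the one the user chooses, and observes only which one it was. We show that this problem cannot be learned with two arms but can be learned with three. For $m=2$, the regret against the best arm is linear for every $B>0$ once $K$ is large. For every $m\ge3$, under the Plackett--Luce model with $B\le m-1$, our algorithm WINF has regret at most $26\sqrt{KT}$, which is optimal up to a constant. Without knowing the noise distribution, the same algorithm is optimal for every smooth positive log-concave noise density, on a utility range that grows without bound in $m$. For the Plackett--Luce model we also determine the limit of learnability. As $m\to\infty$, regret $O_m(\sqrt{KT})$ is attainable when $B\le(1-\varepsilon)m\log m$, and linear regret is unavoidable when $B\ge(1+\varepsilon)m\log m$.
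\end{abstract}

\section{Introduction}
Many systems that learn from people see choices and no numerical rewards. A recommender or a language model presents a few options, and the user takes one. Dueling bandits model this interaction with two options, and multi-dueling bandits with $m\ge2$.

\citet{gajane24} introduced the adversarial multi-dueling problem, in which preferences may change arbitrarily between rounds. In the pairwise-subset choice model used there, the winner among $m$ arms is the winner of one random duel among them. The problem therefore reduces to dueling bandits in both directions, and the regret rate does not depend on $m$. That paper leaves other choice models open, and with them a basic question: against an adversary, can a learner achieve anything with many arms that it cannot achieve with two?

We answer this question for random utility models, the standard models of discrete choice. The natural goal in these models is to give users as much utility as the best fixed arm would. The obstacle is that choice probabilities are nonlinear in the utilities, so average choice frequencies do not determine average utilities. Existing positive results assume a linear link \citep{ailon14,gajane15} or slowly changing utilities \citep{liu26}. We need neither assumption. A user who chooses among different arms gets more than their average utility, and we show that from $m=3$ onward this gain covers the error caused by the nonlinearity.

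\subsection*{Our Contributions}
\begin{itemize}
\item We give an algorithm, WINF, whose regret under the Plackett--Luce model is at most $26\sqrt{KT}$ whenever $m\ge3$ and $B\le m-1$. To our knowledge, this is the first sublinear bound on utility regret from winner feedback alone for arbitrarily changing utilities in a random utility model.
\item We prove that WINF, unchanged, has optimal regret under every smooth positive log-concave noise density, on a utility range that depends on the noise and grows with $m$ (Theorems~\ref{thm:main} and~\ref{thm:rate}).
\item We show that duels incur linear regret for every such noise and every utility range, however small (Theorem~\ref{thm:duel}). Hence no reduction to dueling bandits can give our guarantees.
\item We prove that the largest learnable utility range under the Plackett--Luce model is $(1+o(1))\,m\log m$ (Theorems~\ref{thm:sharp} and~\ref{thm:range}). Thus the smallest $m$ that handles a range $B$ is $(1+o(1))B/\log B$.
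\end{itemize}

\section{Related Work}
Multi-dueling bandits with stationary preferences were studied by \citet{brost16}, \citet{saha18} and \citet{agarwal20}, among others. For adversarial preferences in the pairwise-subset model, \citet{gajane24} obtains Borda regret $\tilde\Theta(K^{1/3}T^{2/3})$, building on \citet{saha21}. In the same model, \citet{akash26} obtain $O(\sqrt{KT})$ regret when one arm is a Condorcet winner in every round. Both multi-dueling algorithms fill the $m$ positions with copies of two arms. We borrow this replication device for Theorem~\ref{thm:sharp}, where we vary the number of copies.

Crediting the learner with the utility of the chosen arm goes back to \citet{ailon14}, who bound this choice-based regret by the regret of the average offered arm. For the latter, \citet{liu26} prove a linear lower bound under adversarial Plackett--Luce feedback at low temperature. They obtain sublinear regret when the utilities have sublinear total variation. \citet{cesa26} study the winner's reward against the best fixed $m$-set, with choice probabilities proportional to rewards. They prove linear regret when the winner's index and the sum of rewards are observed, and regret exponential in $m$ even when the winner's reward is observed; see also \citet{han21}. We keep the benchmark of \citet{gajane24}, the best single arm. \citet{bhaskara23} use this benchmark for a learner that receives the best of several probes, and they also exploit the gap between a maximum and a mean. Their learners observe numerical rewards.

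That duels do not identify the mean utility of a heterogeneous population is known from work on alignment \citep{sith24,golz25}. Theorem~\ref{thm:duel} adapts this observation. WINF is self-play in the symmetric $m$-player game in which each player tries to be chosen. \citet{cai26} study this game and its self-play dynamics, and prove guarantees on win rates. Our main step is an inequality that turns win rates into cardinal utility. The update rule is that of INF \citep{audibert10}, with explicit exploration as in EXP3 \citep{auer02}.

\section{Problem Setting}
There are $K\ge2$ arms and $T\ge K$ rounds. The environment obliviously fixes utility vectors $u_1,\dots,u_T\in[0,B]^K$. In round $t$,
\begin{itemize}
\item the learner selects a slate $\A_t\in[K]^m$, in which arms may be repeated; and
\item it observes the position $J_t\in[m]$ that the user chooses, and nothing else.
\end{itemize}
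We write $u_t(\A_t)\in\R^m$ for the utilities of the $m$ positions. Logarithms are natural.

\subsection{Random Utility Choice Model}
Given position utilities $v\in\R^m$, the user draws independent $\xi_1,\dots,\xi_m$ with density $f$ and distribution function $F$, and chooses the position maximizing $v_j+\xi_j$. Position $j$ wins with probability
\[
W_j(v)=\int f(x)\prod_{l\ne j}F(x+v_j-v_l)\,dx .
\]
As in \citet{gajane24}, copies of an arm are separate contestants.

Throughout, $f$ is \emph{regular}: positive on $\R$, log-concave, and continuously differentiable with bounded derivative. Gaussian, logistic and Gumbel densities are regular. Gumbel noise, $F(x)=\exp(-e^{-x})$, gives the \emph{Plackett--Luce} model $W_j(v)=e^{v_j}/\sum_le^{v_l}$.

Our bounds involve the two scales
\[
\Lambda_m=\Big(m\int f^2F^{m-2}\Big)^{-1},\qquad \lambda_m=\frac{\Lambda_m}{m-1}.
\]
For Plackett--Luce, $\Lambda_m=m$. For standard Gaussian noise, the next proposition gives $\Lambda_m=\Theta(m/\sqrt{\log m})$.

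\begin{proposition}\label{prop:scale}
Let $\bar x=F^{-1}(1-1/m)$. As $m\to\infty$, we have $\Lambda_m=\Theta(1/f(\bar x))$, $\Lambda_m=O(m)$ and $\bar x=o(\Lambda_m)$. In particular $\Lambda_m\to\infty$ and $\lambda_m=O(1)$.
\end{proposition}
\begin{proof}
The function $G=f\circ F^{-1}$ is concave, since $G'=(f'/f)\circ F^{-1}$, and it vanishes at $0$ and $1$. Also $1/\Lambda_m=m\int_0^1G(s)s^{m-2}ds$. For large $m$, $G$ is nonincreasing on $[1-2/m,1]$. Hence $G\ge f(\bar x)$ on $[1-2/m,1-1/m]$, and concavity gives $G(s)\le f(\bar x)(1+m(1-s))$ for all $s$. Integrating, $e^{-2}f(\bar x)\le1/\Lambda_m\le3f(\bar x)$. Finally, $f(\bar x)\ge2G(1/2)/m$ by concavity, and $\bar xf(\bar x)\to0$ because log-concave densities decay exponentially.
\end{proof}

\subsection{Performance Measure: Regret}
\begin{definition}[Value]
The value of a slate with utilities $v$ is the expected utility that the user obtains, up to an additive constant:
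\[
V(v)=\E\max_j(v_j+\xi_j)-\E\max_j\xi_j .
\]
\end{definition}
We have $V(c,\dots,c)=c$ and $\partial_jV=W_j$. For Plackett--Luce, $V(v)=\log(\frac1m\sum_je^{v_j})$.

\begin{definition}[Regret]
The regret is $R_T=\max_{i\in[K]}\sum_{t=1}^T\big[u_t(i)-V(u_t(\A_t))\big]$. The pair $(m,B)$ is \emph{unlearnable} if for every sufficiently large $K$ there is $c>0$ such that, for all $T$, every algorithm has $\E[R_T]\ge cT$ on some utility sequence.
\end{definition}
Thus $R_T$ is the utility lost relative to always offering $m$ copies of the best arm.

\begin{proposition}\label{prop:value}
For all $v\in\R^m$, $\ \frac1m\sum_jv_j\le V(v)\le\sum_jW_j(v)v_j\le\max_jv_j$.
\end{proposition}
\begin{proof}
Let $J$ be the winner and let $J'$ maximize $\xi_j$, so that $J'$ is uniform. Take expectations in $v_{J'}+\xi_{J'}\le v_J+\xi_J\le v_J+\xi_{J'}$.
\end{proof}
Our upper bounds therefore also hold when the learner is credited with $u_t(\A_t(J_t))$, as in \citet{ailon14}, or with the best utility in its slate.

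\section{Our Algorithm and Performance Guarantees}
WINF (\underline{W}inner \underline{INF}) samples all $m$ arms independently from one distribution and gives one unit of credit to the arm that wins. It uses neither $f$ nor $B$.

\begin{algorithm}[ht]
\caption{WINF}
\begin{algorithmic}[1]
\STATE Set $\eta=1/(2\sqrt T)$ and $\gamma=K/(2T)$.
\FOR{$t=1,\dots,T$}
\STATE Let $\tilde q_t$ maximize $\eta\sum_{s<t}\ip{p}{\hat g_s}+2\sum_i\sqrt{p(i)}$ over distributions $p$ on $[K]$.
\STATE Set $q_t(i)=(1-\gamma)\tilde q_t(i)+\gamma/K$.
\STATE Sample $\A_t(1),\dots,\A_t(m)$ independently from $q_t$ and observe $J_t$. Set $I_t=\A_t(J_t)$ and $Z_t=1$.
\STATE Set $\hat g_t(i)=Z_t\ind(I_t=i)/q_t(i)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $m\ge3$.
\begin{enumerate}
\item[(i)] Under the Plackett--Luce model with $B\le m-1$, WINF satisfies $\E[R_T]\le26\sqrt{KT}$.
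\item[(ii)] For every regular $f$ there is $c_f>0$, depending only on $f$, such that WINF satisfies $\E[R_T]\le17\lambda_m\sqrt{KT}$ whenever $B\le c_f\Lambda_m$.
\end{enumerate}
\end{theorem}

Counting wins cannot distinguish a large margin from an enormous one. For wider ranges, we add rare \emph{test rounds} that use replicated arms to detect enormous margins. Fix $\varepsilon\in(0,1)$ and set
\begin{equation}\label{eq:param}
B=(1-\varepsilon)m\log m,\quad \alpha=\varepsilon/8,\quad r=\lceil m^{1-\alpha}\rceil,\quad n=m-r,\quad\beta=m^{-6}.
\end{equation}
The coefficients $c_1,\dots,c_{r-1}$ below are constructed in Lemma~\ref{lem:Q}. The number $L$ is the largest possible value of $|Y_t|$, and depends only on $m$ and $\varepsilon$.

\floatname{algorithm}{Procedure}
\begin{algorithm}[ht]
\caption{Replacement for line 5 of WINF}\label{proc:test}
\begin{algorithmic}[1]
\STATE Sample $I_t\sim q_t$. Independently, declare a test round with probability $\beta$.
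\IF{this is not a test round}
\STATE Play $I_t$ followed by $m-1$ independent samples from $q_t$.
\STATE Set $Y_t=\lambda_m m\,\ind(J_t=1)/(1-\beta)$.
\ELSE
\STATE Sample $k$ uniformly from $[r-1]$, and sample $y\sim q_t$.
\STATE Play $k$ copies of $I_t$, then $r-k$ copies of $y$, then $n$ independent samples from $q_t$.
\STATE Set $Y_t=B(r-1)c_k\big(\ind(J_t=1)-\ind(J_t=r)\big)/\beta$.
\ENDIF
\STATE Set $Z_t=1/2+Y_t/(2L)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sharp}
For every $\varepsilon\in(0,1)$ there is $m_0$ such that the following holds for $m\ge m_0$. Under the Plackett--Luce model with utilities in $[0,(1-\varepsilon)m\log m]$, WINF with Procedure~\ref{proc:test} satisfies $\E[R_T]\le34L\sqrt{KT}$.
\end{theorem}
We have not optimized $L$, which grows rapidly with $m$. The range is asymptotically the best possible, by Theorem~\ref{thm:range}.

\section{Mathematical Analysis}
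The proofs rest on six lemmas, which are proved in the Appendix. The first concerns the update rule alone.

\begin{lemma}\label{lem:inf}
Suppose that line 5 of WINF is replaced by any rule producing $I_t\in[K]$ and $Z_t\in[0,1]$. Let $g_t=\E[\hat g_t\mid\mathcal H_{t-1}]$, where $\mathcal H_{t-1}$ is the history before round $t$. Then for every arm $i$,
\[
\E\sum_{t=1}^T\big[g_t(i)-\ip{q_t}{g_t}\big]\le17\sqrt{KT}.
\]
\end{lemma}
The proof bounds the variance by the gain of the best arm, so no factor of $m$ appears.

The remaining lemmas concern a single round. Fix $u\in[0,B]^K$ and a distribution $q$ on $[K]$. Let $U_0,\dots,U_m$ be the utilities of independent samples from $q$, and put
\[
\bar V=\E V(U_1,\dots,U_m),\qquad g(i)=m\,\E W_1(u(i),U_2,\dots,U_m).
\]
When the slate is sampled independently from $q$, arm $i$ wins with probability $q(i)g(i)$. In particular $\ip qg=1$. Our central inequality is
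\begin{equation}\label{eq:key}
u(i)-\bar V\le\lambda_m\big(g(i)-1\big)\qquad\text{for all }K,\ u\in[0,B]^K,\ q\text{ and }i.
\end{equation}
It says that an arm can be worth more than the random slate only to the extent that it wins more than its share.

\begin{lemma}\label{lem:PL}
Consider the Plackett--Luce model with $m\ge3$, and let $h(x)=m(e^x-1)/(e^x+m-1)$. For any $B$, the random variable $\delta=u(i)-V(U_1,\dots,U_m)$ satisfies $\E h(\delta)\le\lambda_m(g(i)-1)$. Moreover $h(x)\ge x$ for all $x\le m-1$. Hence \eqref{eq:key} holds when $B\le m-1$.
\end{lemma}
This lemma shows the role of the third arm. The function $h$ is tangent to the identity at $0$, and its inflection point is $\log(m-1)$. For $m=2$ it crosses this tangent. For $m\ge3$ it is strictly convex at $0$ and stays above the tangent up to $m-1$.

\begin{lemma}\label{lem:local}
For every regular $f$ and $m\ge3$ there is $B_0(f,m)>0$ such that \eqref{eq:key} holds when $B\le B_0(f,m)$.
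\end{lemma}
Lemma~\ref{lem:local} follows from a second-order expansion and an integral inequality for log-concave densities.

\begin{lemma}\label{lem:global}
For every regular $f$ there are $c>0$ and $m_1$ such that \eqref{eq:key} holds when $m\ge m_1$ and $B\le c\Lambda_m$.
\end{lemma}
Lemma~\ref{lem:global} uses a quantile coupling to compare $q$ with a distribution under which all sampled arms have the same utility.

The last two lemmas concern the Plackett--Luce model, with the parameters \eqref{eq:param} and $m$ large in terms of $\varepsilon$.

\begin{lemma}\label{lem:Q}
Let $x_*=m^{4\alpha-2}$. There are real numbers $c_1,\dots,c_{r-1}$ such that
\[
Q(x)=\sum_{k=1}^{r-1}c_k\frac{1-x}{k+(r-k)x}
\]
satisfies \textup{(a)} $0\le Q\le1$ on $[0,\infty)$; \textup{(b)} $Q(x)\ge1-7r^2\sqrt x$ on $[0,x_*]$; and \textup{(c)} $Q(x)\le e^{-m^\alpha/2}\min\{1,\log^2x\}$ on $[x_*,\infty)$.
\end{lemma}
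The function $Q$ is built from a Chebyshev--Markov rational function \citep[see][]{borwein95}. Write $\theta_j=e^{U_j}$ and $S_l=\theta_1+\dots+\theta_l$, and let $\rho=\max_{0\le j\le m}U_j-\min_{0\le j\le m}U_j$. Define
\[
\tau(i)=\E\,Q\Big(\frac{S_n+r\theta_m}{S_n+re^{u(i)}}\Big),\qquad D=\E\min\{1,\rho^2\}.
\]

\begin{lemma}\label{lem:sharp}
For all $K$, $u\in[0,B]^K$, $q$ and $i$,
\[
u(i)-\bar V+m^{-4}D\le\lambda_m\big(g(i)-1\big)+B\big(\tau(i)-\ip q\tau\big).
\]
\end{lemma}
The term $B\tau(i)$ covers the event that arm $i$ far exceeds the whole slate. Its cost $B\ip q\tau$ is paid from the slack in $h(x)\ge x$.

\subsection{Proof of Theorem~\ref{thm:main}}
In WINF, the vector $g_t$ of Lemma~\ref{lem:inf} is the vector $g$ associated with $(u_t,q_t)$. The conditional expected value of the slate is the associated $\bar V$. So whenever \eqref{eq:key} holds, the best arm $i^*$ satisfies
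\[
\E[R_T]\le\lambda_m\,\E\sum_{t=1}^T\big[g_t(i^*)-\ip{q_t}{g_t}\big]\le17\lambda_m\sqrt{KT}.
\]
Part (i) follows from Lemma~\ref{lem:PL}, since $\lambda_m=m/(m-1)\le3/2$. Part (ii) follows from Lemmas~\ref{lem:local} and~\ref{lem:global}, with $c_f$ the minimum of $c$ and the numbers $B_0(f,m)/\Lambda_m$ for $3\le m<m_1$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
Condition on the history and drop the index $t$. In a test round with $I=i$, let $S$ be the sum of $e^{u(\cdot)}$ over the last $n$ positions. Given the slate,
\[
\P(J=1)-\P(J=r)=\frac{e^{u(i)}-e^{u(y)}}{S+ke^{u(i)}+(r-k)e^{u(y)}}=\frac{1-x}{k+(r-k)x},\qquad x=\frac{S+re^{u(y)}}{S+re^{u(i)}} .
\]
Averaging over both types of round gives $\E[Y\mid I=i]=\lambda_mg(i)+B\tau(i)$. Since $Z=1/2+Y/(2L)$, Lemma~\ref{lem:inf} shows that the right side of Lemma~\ref{lem:sharp}, summed over the rounds, has expectation at most $34L\sqrt{KT}$.

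It remains to bound the cost of testing. Every position of a test slate has marginal law $q$, so its expected value is at least $\E U_1$ by Proposition~\ref{prop:value}. By the same proposition and Hoeffding's lemma,
\[
V(U_1,\dots,U_m)-\frac1m\sum_{j=1}^mU_j\le\min\{\rho,\rho^2/8\}\le B\min\{1,\rho^2\}.
\]
Thus $\E U_1\ge\bar V-BD$, and the expected value of the round is at least $\bar V-\beta BD\ge\bar V-m^{-4}D$. The expected regret of the round is therefore at most the left side of Lemma~\ref{lem:sharp} with $i=i^*$. \qed

\section{Lower Bounds}
In the first two constructions the utilities are drawn independently across rounds before play begins. Averaging then yields a fixed sequence with at least the same expected regret.

\subsection{Duels}
\begin{theorem}\label{thm:duel}
For every regular $f$ and every $B>0$, the pair $(2,B)$ is unlearnable. This remains true if the learner is credited with the larger of its two utilities.
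\end{theorem}
\begin{proof}
The function $\ell(x)=W_1(x,0)-1/2$ is odd and increasing. By Cauchy--Schwarz, $\ell'(x)=\int f(z)f(z+x)\,dz<\ell'(0)$ for $x\ne0$. With $b=B/2$, we can therefore choose $d\in(0,b)$ such that $\ell(d)/d>\ell(b)/b$. Let $X$ equal $b$ with probability $\ell(d)/(\ell(b)+\ell(d))$, and $-d$ otherwise. Then $\E\ell(X)=0$ and $\E X>0$.

In instance $i^*$, arm $i^*$ has utility $b+X$, with a fresh $X$ in each round, and all other arms have utility $b$. Every duel is a fair coin toss, so the law of the learner's slates does not depend on $i^*$. Some arm appears in at most $2T/K$ rounds in expectation. Taking it as $i^*$ gives expected regret at least $(\E X-B/K)T$.
\end{proof}

\subsection{Wide Utility Ranges}
\begin{theorem}\label{thm:range}
\textup{(i)} For every regular $f$ and every $m$, the pair $(m,B)$ is unlearnable for all sufficiently large $B$. \textup{(ii)} There is a universal constant $C$ such that, under the Plackett--Luce model with $m\ge4$, the pair $(m,B)$ is unlearnable whenever $B\ge m(\log m+\log\log m+C)$.
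\end{theorem}
The construction raises one random arm in each round. The best arm is raised much further than the others, but no slate reveals the difference. For $k\in[m]$, suppose that $k$ positions have utility $x\ge0$ and the rest have utility $0$. Let $p_k(x)$ be the probability that one of those $k$ positions wins, and let $V_k(x)$ be the value of the slate.

\begin{lemma}\label{lem:hide}
In both cases of Theorem~\ref{thm:range}, there is a finitely supported signed measure $\nu=\nu_+-\nu_-$ on $[0,B]$ with $\int p_k\,d\nu=p_k(B)$ for all $k\in[m]$ and $m\int V_1\,d\nu_+<B$.
\end{lemma}
The proof, in the Appendix, combines duality with a growth bound for rational functions.

\begin{proof}[Proof of Theorem~\ref{thm:range}]
Since $p_m\equiv1$, the measure $\nu$ has total mass $1$. Let $N$ be the mass of $\nu_+$, and let $\delta_B$ be the unit mass at $B$. Then $\mu_0=\nu_+/N$ and $\mu_1=(\delta_B+\nu_-)/N$ are probability measures, and $\int p_k\,d\mu_0=\int p_k\,d\mu_1$ for every $k$.

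In each round of instance $i^*$, choose an arm uniformly at random. Draw its utility from $\mu_1$ if it is $i^*$, and from $\mu_0$ otherwise. All other arms get utility $0$. If the raised arm occupies $k\ge1$ positions, then by symmetry the law of the winner is determined by the mean of $p_k$. If it is absent, the winner is uniform. Hence the law of the learner's slates does not depend on $i^*$. Choose as $i^*$ an arm that appears in at most $mT/K$ rounds in expectation.

We have $V_k(x)=\E\max_{j\le k}(x+\xi_j-\max_l\xi_l)_+\le kV_1(x)$. So the expected value of a slate $\A$ is at most $\frac m{NK}\int V_1\,d\nu_++\frac BK\ind(i^*\in\A)$. The expected utility of $i^*$ is at least $B/(NK)$. The expected regret is thus at least
\[
\frac TK\Big(\frac{B-m\int V_1\,d\nu_+}{N}-\frac{Bm}K\Big),
\]
and the bracket is positive for large $K$.
\end{proof}

\subsection{Optimality of the Rate}
\begin{theorem}\label{thm:rate}
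Fix a regular $f$, $m\ge3$ and $B>0$. If $T/K$ is sufficiently large, every algorithm has $\E[R_T]\ge\lambda_m\sqrt{KT}/24$ on some constant utility sequence, even if it knows $f$.
\end{theorem}
\begin{proof}
We follow \citet{auer02}. Give arm $i^*$ utility $x=(\lambda_m/8)\sqrt{K/T}$ and all other arms utility $0$. Let $a=\int f^2F^{m-2}=1/(m(m-1)\lambda_m)$, and consider a slate with $k$ copies of $i^*$. Each copy wins with probability $1/m+(m-k)ax+O(x^2)$, and each other position with probability $1/m-kax+O(x^2)$. For small $x$, the value of the slate is at most $1.1\,xk/m$, and
\[
\mathrm{KL}(\text{uniform}\,\|\,W)=(1+o(1))\frac{k(m-k)x^2}{2(m-1)^2\lambda_m^2}\le\frac km\cdot\frac{x^2}{\lambda_m^2}.
\]
Let $N_i$ be the total number of positions given to arm $i$, divided by $m$. Choose $i^*$ with $\E N_{i^*}\le T/K$ when all utilities are zero. The divergence between that instance and instance $i^*$ is at most $1/64$. By Pinsker's inequality, $\E N_{i^*}\le0.59\,T$ in instance $i^*$. The regret there is at least $xT(1-1.1\cdot0.59)\ge xT/3$.
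\end{proof}

\section{Concluding Remarks}
Under random utility models, the number of arms offered decides whether adversarial utilities can be learned at all. Two arms do not suffice for any utility range. Three give the classical bandit rate on a range that depends on the noise. Under the Plackett--Luce model, $m$ arms handle a range of $(1+o(1))m\log m$ and no more.

Inequality \eqref{eq:key} also has a static consequence, because it can be averaged over a population of users. At a symmetric equilibrium $q$ of the game in which $m$ players each offer an arm and try to be chosen, the population average of $g(i)$ is at most $1$ for every $i$. In the ranges of Theorem~\ref{thm:main}, a slate of $m$ samples from $q$ is therefore worth at least as much to the population as the best single arm.

Several questions remain. We do not know the sharp threshold for Gaussian noise, or the best dependence of the regret on $m$ for Plackett--Luce ranges between $m$ and $m\log m$. Our analysis also assumes independent noise across copies of an arm, and it would be useful to know how much dependence it tolerates.

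\appendix

\section{Proof of Lemma~\ref{lem:inf}}
The Bregman divergence of $p\mapsto-2\sum_j\sqrt{p(j)}$ between $p$ and $p'$ is $\sum_j(\sqrt{p(j)}-\sqrt{p'(j)})^2/\sqrt{p'(j)}$. The standard follow-the-regularized-leader bound \citep[Theorem~28.5]{lattimore20} therefore gives
\[
\sum_t\big[\hat g_t(i)-\ip{\tilde q_t}{\hat g_t}\big]\le\frac{2\sqrt K}\eta+\sum_{t,j}\ \sup_{p\ge0}\Big[(p-\tilde q_t(j))\hat g_t(j)-\frac{(\sqrt p-\sqrt{\tilde q_t(j)})^2}{\eta\sqrt{\tilde q_t(j)}}\Big].
\]
Fix $t,j$ and omit them. Since $\gamma=2K\eta^2\le1/2$, we have $q\ge2\sqrt{(1-\gamma)\tilde q\gamma/K}\ge2\eta\sqrt{\tilde q}$. Hence $\eta\sqrt{\tilde q}\,\hat g\le1/2$. Maximizing the quadratic in $\sqrt p$ and using $\tilde q\le2q$, the supremum is
\[
\frac{\eta\tilde q^{3/2}\hat g^2}{1-\eta\sqrt{\tilde q}\,\hat g}\le2^{5/2}\eta\,q^{3/2}\hat g^2\le2^{5/2}\eta\sqrt q\,\hat g .
\]
Now $\ip{q_t}{g_t}=\E[Z_t\mid\mathcal H_{t-1}]\le1$. So Cauchy--Schwarz gives $\sum_j\sqrt{q_t(j)}\,g_t(j)\le(\sum_jg_t(j))^{1/2}$. Also $\ip{\tilde q_t}{g_t}\le\ip{q_t}{g_t}/(1-\gamma)\le\ip{q_t}{g_t}+2\gamma$.

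Let $R$ be the maximum over $i$ of the quantity to be bounded, and assume $R\ge0$. Then $\E\sum_{t,j}g_t(j)\le K(T+R)$. Taking expectations and using Jensen's inequality,
\[
R\le4\sqrt{KT}+K+\sqrt{8K(T+R)} .
\]
Since $K\le T$, the ratio $x=R/\sqrt{KT}$ satisfies $x\le5+\sqrt{8(1+x)}$. Hence $x\le17$. \qed

\section{Proof of Lemma~\ref{lem:PL}}
Let $\theta_j=e^{U_j}$ and $S=\theta_1+\dots+\theta_m$, so that $e^\delta=me^{u(i)}/S$. By symmetry, and then Jensen's inequality over $j$,
\[
g(i)=\E\sum_{j=1}^m\frac{e^{u(i)}}{e^{u(i)}+S-\theta_j}\ge\E\frac{me^{u(i)}}{e^{u(i)}+(m-1)S/m}=\E\frac{me^\delta}{e^\delta+m-1}.
\]
Subtracting $1$ and multiplying by $\lambda_m=m/(m-1)$ gives the first claim. Next, $h(0)=0$ and
\begin{equation}\label{eq:hprime}
h'(x)-1=\frac{(e^x-1)\big((m-1)^2-e^x\big)}{(e^x+m-1)^2}.
\end{equation}
So $h(x)-x$ decreases on $(-\infty,0]$, increases on $[0,2\log(m-1)]$, and decreases afterwards. It suffices to check $h(m-1)\ge m-1$. This is equivalent to $e^{m-1}\ge m^2-m+1$, which holds for $m=3$ and then for all $m\ge3$ by induction. Finally, $\delta\le B$ and $\E\delta=u(i)-\bar V$. \qed

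\section{Proof of Lemma~\ref{lem:local}}
Shift all utilities so that $u(i)=0$. Then $|U_j|\le B$. Let $\mu$ and $\sigma^2$ be the mean and variance of $U_1$, and put $a=\int f^2F^{m-2}$ and $b=\int f^3F^{m-3}$.

\paragraph{Expansion.} The functions $W_1$ and $V$ are twice continuously differentiable, because $f$ and $f'$ are bounded and continuous. At the origin, for distinct $j,l\ge2$,
\[
\partial_1W_1=(m-1)a,\quad\partial_jW_1=-a,\quad\partial_j\partial_lW_1=b,\quad\partial_j^2W_1=\int ff'F^{m-2}=-\frac{m-2}2b .
\]
Using $\nabla V=W$ and $m\lambda_m=1/((m-1)a)$, Taylor's theorem gives
\begin{align*}
\bar V&=\mu+\frac{m(m-1)a}2\sigma^2+o(\mu^2+\sigma^2),\\
\lambda_m(g(i)-1)&=-\mu+\frac{(m-2)b}{4a}(\mu^2-\sigma^2)+o(\mu^2+\sigma^2).
\end{align*}
The remainders are uniform in the law of $U_1$ as $B\to0$, since $\E\sum_{j=1}^mU_j^2=m(\mu^2+\sigma^2)$. We need the sum of the two expressions to be nonnegative. The coefficient of $\mu^2$ is positive because $m\ge3$. The coefficient of $\sigma^2$ is positive if
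\begin{equation}\label{eq:ab}
(m-2)\,b<2m(m-1)\,a^2 .
\end{equation}

\paragraph{Proof of \eqref{eq:ab}.} With $G=f\circ F^{-1}$, we have $a=\int_0^1Gs^{m-2}ds$ and $b=\int_0^1G^2s^{m-3}ds$. Since $G$ is concave and vanishes at both endpoints, it is the integral of the functions $G_t(s)=\min\{s(1-t),t(1-s)\}$, $t\in(0,1)$, against the nonzero positive measure $-G''$. The quantity $a$ is linear in $G$, and $\sqrt b$ is a norm of $G$. By Minkowski's inequality it suffices to prove \eqref{eq:ab} for each $G_t$. For this function,
\[
a_t=\frac{t(1-t^{m-1})}{m(m-1)},\qquad b_t=\frac{(1-t)^2t^m}m+t^2\int_t^1(1-s)^2s^{m-3}ds .
\]
Let $\Phi(t)=m(m-1)t^{-2}\big[2m(m-1)a_t^2-(m-2)b_t\big]$, that is,
\[
\Phi(t)=2(1-t^{m-1})^2-(m-1)(m-2)\Big[(1-t)^2t^{m-2}+m\int_t^1(1-s)^2s^{m-3}ds\Big].
\]
Then $\Phi(0)=\Phi(1)=0$, and
\[
\Phi'(t)=2(m-1)t^{m-3}(1-t)\big[m-2-2(t+t^2+\dots+t^{m-1})\big].
\]
This derivative is first positive and then negative on $(0,1)$. Hence $\Phi>0$ on $(0,1)$. \qed

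\section{Proof of Lemma~\ref{lem:global}}
Write $\Lambda=\Lambda_m$. Let $x^\circ$ be a mode of $f$, and set $\kappa=\min\{F(x^\circ),1/2\}$ and $B=\kappa\Lambda/5$. We take $m$ large in terms of $f$. By Proposition~\ref{prop:scale}, $B\to\infty$ and $B=O(m)$. Since $F$ is log-concave, $F(x-B)/F(x)$ is nondecreasing in $x$. Shift the utilities so that $u(i)=0$.

\paragraph{Step 1: a quantile coupling.} Let $H(z)=\E F(z-U_1)$ be the distribution function of $U_1+\xi_1$. Put $z(x)=H^{-1}(F(x))$ and $y(x)=x-z(x)$. The values of $y$ lie in an interval of length $B$ contained in $[-B,B]$. By concavity of $G=f\circ F^{-1}$,
\[
H'(z(x))=\E\,G\big(F(z(x)-U_1)\big)\le G(F(x))=f(x).
\]
Thus $z'\ge1$, and $y$ is nonincreasing. This is the dispersive property of log-concave laws \citep{lewis81}.

Let $X$ have distribution function $F^m$. Since $z(\xi_1)$ has law $H$, we have $\bar V=-\E y(X)$ and
\[
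g(i)=m\Big(1-\int F(z(x))\,dF^{m-1}(x)\Big)=m-(m-1)\,\E\frac{F(z(X))}{F(X)} .
\]
So \eqref{eq:key} is equivalent to
\[
\E\,\varphi(X,y(X))\ge0,\qquad\text{where }\ \varphi(x,y)=\Lambda\Big(1-\frac{F(x-y)}{F(x)}\Big)-y .
\]

\paragraph{Step 2: constant $y$.} Let $h(y)=\E\varphi(X,y)+y$, and let $M$ have distribution function $F^{m-1}$. Then $h(0)=0$ and $h'(y)=\E f(M-y)/\E f(M)$. The function $h'$ is log-concave, being a convolution of log-concave functions, and $h'(0)=1$.

Since $(\log f)'$ is eventually below a negative constant, there are $x_1$ and $y_1>0$, depending only on $f$, with $f(x-y_1)\ge e^3f(x)$ for all $x\ge x_1$. We have $\E f(M)=(m-1)/(m\Lambda)=\Omega(1/m)$, while $\P(M<x_1)$ is exponentially small. Hence $h'(y_1)\ge e^2$. Log-concavity now gives $h'\le1$ on $(-\infty,0]$ and $h'(y)\ge1+2y/y_1$ on $[0,y_1]$. In particular $h(y_1)\ge2y_1$.

By Proposition~\ref{prop:scale}, $\bar x-B\to-\infty$. Since $\P(X\le\bar x)\ge1/4$,
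\[
h(B)\ge\frac\Lambda4\Big(1-\frac{F(\bar x-B)}{F(\bar x)}\Big)\ge\frac\Lambda5\ge2B .
\]
On $[y_1,B]$ the function $h'-2$ starts positive and changes sign at most once, so $h(y)-2y$ is minimized at an endpoint. In summary,
\begin{equation}\label{eq:hcases}
h(y)\ge y\ \text{ for }y\le0,\qquad h(y)\ge y+y^2/y_1\ \text{ on }[0,y_1],\qquad h(y)\ge2y\ \text{ on }[y_1,B].
\end{equation}

\paragraph{Step 3: comparison with a constant.} Since $\Lambda f(x^\circ)\ge1$ and $f(z)\to0$ as $z\to\infty$, there is $x_0$ such that $z_0=z(x_0)\ge x^\circ$ and $\Lambda f(z_0)=F(x_0)$. Let $y_0=y(x_0)$ and $\mathcal E=\{x:F(x-y_0)<\kappa F(x)\}$. We claim that
\begin{equation}\label{eq:pivot}
\varphi(x,y(x))\ge\varphi(x,y_0)-B\,\ind(x\in\mathcal E)\qquad\text{for all }x.
\end{equation}
If $x\ge x_0$, every $y\in[y(x),y_0]$ has $x-y\ge z_0$. Then $\partial_y\varphi=\Lambda f(x-y)/F(x)-1\le0$, which proves \eqref{eq:pivot}.

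If $x<x_0$, put $w=x-y_0<z_0$ and $t=y(x)-y_0\in[0,B]$. Then
\[
\varphi(x,y(x))-\varphi(x,y_0)=\int_{w-t}^w\Big(\frac{\Lambda f(s)}{F(x)}-1\Big)ds\ge-B .
\]
It remains to show that the integral is nonnegative when $x\notin\mathcal E$. The integrand is nonnegative for $s\in[x^\circ,z_0]$, because there $\Lambda f(s)\ge F(x_0)\ge F(x)$. The rest of the domain, if any, is an interval $[w'-t',w']$ with $w'=\min\{w,x^\circ\}$ and $t'\le B$. We have $F(w')\ge\kappa F(x)$ and $F(w'-B)/F(w')\le F(x^\circ-B)/F(x^\circ)\le1/2$. As $f$ is nondecreasing to the left of $x^\circ$,
\[
\Lambda\int_{w'-t'}^{w'}f\ge\frac{\Lambda t'}B\big(F(w')-F(w'-B)\big)\ge\frac{\Lambda\kappa}{2B}\,t'F(x)\ge t'F(x).
\]
This proves \eqref{eq:pivot}.

\paragraph{Step 4: the exceptional set.} By \eqref{eq:pivot}, it suffices to show that $B\,\P(X\in\mathcal E)\le h(y_0)-y_0$. We apply \eqref{eq:hcases} in three cases.
\begin{itemize}
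\item If $y_0\le0$, then $\mathcal E$ is empty.
\item If $0<y_0\le y_1$, every $x\in\mathcal E$ satisfies $x<x^\circ+y_1$ and $F(x)\le2(F(x)-F(x-y_0))\le2f(x^\circ)y_0$. Since $\P(F(X)\le s)\le s^m$, we get $\P(X\in\mathcal E)\le(2f(x^\circ)y_0)^2F(x^\circ+y_1)^{m-2}$. As $B=O(m)$, this gives $B\,\P(X\in\mathcal E)\le y_0^2/y_1$ for large $m$.
\item If $y_1\le y_0\le B$, Markov's inequality gives $\P(X\in\mathcal E)\le2h(y_0)/\Lambda$. Hence $B\,\P(X\in\mathcal E)\le h(y_0)/5\le h(y_0)-y_0$. \qed
\end{itemize}

\section{Proof of Lemma~\ref{lem:Q}}
Let $s=\lfloor r/2\rfloor$. For $1\le k\le s$, put $d_k=k/(r-k)\in[1/r,1]$ and $b_k=\sqrt{d_k+x_*}\le\sqrt2$. With $\zeta=\sqrt{x_*-x}$, define
\[
C(x)=\frac12\prod_{k=3}^s\frac{b_k+\zeta}{b_k-\zeta}+\frac12\prod_{k=3}^s\frac{b_k-\zeta}{b_k+\zeta},\qquad P(x)=\frac{(1-x)^2}{(1+x/d_1)(1+x/d_2)},
\]
and let $Q(x)=P(x)\,(1+C(x))/(1+C(0))$.

The expression for $C$ is even in $\zeta$, and $b_k^2-\zeta^2=x+d_k$. So $C$ is a real polynomial in $x$ of degree at most $s-2$, divided by $\prod_{k=3}^s(x+d_k)$. Consequently $Q(x)/(1-x)$ vanishes at infinity and has at most simple poles, located at $-d_1,\dots,-d_s$. Its partial fraction expansion gives the coefficients $c_k$, with $c_k=0$ for $k>s$.

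For $x>0$ we have $0\le P(x)\le\big(\frac{1-x}{1+x}\big)^2\le\min\{1,\log^2x\}$. For $x\ge x_*$, the number $\zeta$ is purely imaginary, so $|C(x)|\le1$. On $[0,x_*]$ we have $C=\cosh\ell$, where $\ell(x)=2\sum_{k=3}^s\operatorname{artanh}(\zeta/b_k)$ is nonnegative and decreasing in $x$. This proves (a). For large $m$,
\[
\ell(0)\ge\sqrt2\,(s-2)\sqrt{x_*}\ge\tfrac23m^\alpha ,
\]
so $2/(1+C(0))\le e^{-m^\alpha/2}$. This proves (c).

On $[0,x_*]$ we have $d\ell/d\zeta=\sum_{k=3}^s2b_k/(x+d_k)\le3r^2$ and $\sqrt{x_*}-\zeta\le\sqrt x$. The function $\ell\mapsto\log(1+\cosh\ell)$ is $1$-Lipschitz, so $(1+C(x))/(1+C(0))\ge1-3r^2\sqrt x$. Also $P(x)\ge1-2x-2rx\ge1-4r^2\sqrt x$. Both factors lie in $[0,1]$, and (b) follows. \qed

\section{Proof of Lemma~\ref{lem:sharp}}
Shift the utilities so that $u(i)=0$. Then $\delta=-\log(S_m/m)\le B$. All $o(1)$ and $O(1)$ terms refer to $m\to\infty$ with $\varepsilon$ fixed, and are uniform in $K,u,q,i$. With $h$ as in Lemma~\ref{lem:PL}, define
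\[
\psi(x)=\begin{cases}h(x)-x,&x\le m/2,\\ m/4,&x>m/2,\end{cases}\qquad\qquad\Psi=\E\psi(\delta).
\]

\paragraph{Step 1: the slack is at least $\Psi$.} The argument of $Q$ in the definition of $\tau(i)$ is $(S_n+r\theta_m)/(S_n+r)\le S_m$. If $\delta>m/2$, it is below $me^{-m/2}$, and Lemma~\ref{lem:Q}(b) gives $BQ\ge B-1\ge\delta-1$. In that case also $h(\delta)\ge m/2$, so $h(\delta)+BQ-\delta\ge m/4$. If $\delta\le m/2$, we use $Q\ge0$. Lemma~\ref{lem:PL} now yields
\[
\lambda_m(g(i)-1)+B\tau(i)-(u(i)-\bar V)\ge\Psi .
\]
It therefore suffices to prove
\begin{equation}\label{eq:goal}
B\ip q\tau+m^{-4}D\le\Psi .
\end{equation}
For large $m$ we have the three bounds
\begin{equation}\label{eq:psi}
\psi(x)\ge\tfrac18\min\{1,x^2\},\qquad\psi(x)\ge-x-2,\qquad\psi(x)\ge m^\alpha/4\ \text{ for }x\ge\log(m^\alpha/3).
\end{equation}
The second holds because $h\ge-2$. For the other two, \eqref{eq:hprime} shows that $\psi$ decreases on $(-\infty,0]$, and that its minimum on any subinterval of $[0,m/2]$ is at an endpoint. They then follow because $h''(x)\to e^x$ uniformly on $[-1,1]$, $\psi(\log(m^\alpha/3))\sim m^\alpha/3$, and $\psi(m/2)\sim m/2$.

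\paragraph{Step 2: $\Psi$ controls $D$.} Deleting any one of $\theta_0,\dots,\theta_m$ gives a copy of $\delta$. Let $\delta'$ and $\delta''$ be the values obtained by deleting a largest and a smallest weight, respectively. Then
\[
\delta'-\delta''\ge\frac{\theta_{\max}-\theta_{\min}}{m\theta_{\max}}=\frac{1-e^{-\rho}}m\ge\frac{\min\{1,\rho\}}{2m}.
\]
By \eqref{eq:psi}, the sum of $\psi$ over the $m+1$ copies is at least $\min\{1,\rho^2\}/(128m^2)$. Taking expectations,
\begin{equation}\label{eq:D}
D\le256\,m^3\Psi .
\end{equation}

\paragraph{Step 3: splitting the cost.} We have $\ip q\tau=\E Q(x)$ with $x=(S_n+r\theta_m)/(S_n+r\theta_0)$, and $|\log x|\le\rho$. If $x<x_*$, then $\theta_0>AS_n$, where $A=1/(2rx_*)\sim m^{1-3\alpha}/2$. Put $\sigma=m^{1-\alpha}$. Lemma~\ref{lem:Q}(a) and (c) give
\begin{equation}\label{eq:split}
\ip q\tau\le P_1+P_2+e^{-m^\alpha/2}D,
\end{equation}
where $P_1=\P(\theta_0>AS_n,\ \theta_0\ge A\sigma)$ and $P_2=\P(\theta_0>AS_n,\ S_n<\sigma)$.

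\paragraph{Step 4: the term $P_1$.} For $1\le j\le n+1$, the events $\{\theta_j>A(S_{n+1}-\theta_j),\ \theta_j\ge A\sigma\}$ are disjoint, and each has probability $P_1$. On each of them, $-\delta\ge\log(A\sigma/m)=(1-4\alpha)\log m-O(1)$. By \eqref{eq:psi},
\[
(n+1)P_1\big((1-4\alpha)\log m-O(1)\big)\le\Psi .
\]
Since $n\sim m$ and $4\alpha=\varepsilon/2$,
\[
BP_1\le\Big(\frac{1-\varepsilon}{1-\varepsilon/2}+o(1)\Big)\Psi\le\big(1-\varepsilon/2+o(1)\big)\Psi .
\]

\paragraph{Step 5: the term $P_2$.} Let $p=\E\min\{1,\theta_0/\sigma\}$. Suppose first that $p>m^{\alpha/2-1}$. We have $\E e^{-\theta_0/\sigma}\le1-p/2$ and $\P(\theta_0>A\theta_1)\le D$. By independence and Markov's inequality,
\[
P_2\le\P(\theta_0>A\theta_1)\,\P(\theta_2+\dots+\theta_n<\sigma)\le eD(1-p/2)^{n-1}\le e^{-m^{\alpha/2}/4}D .
\]
Then \eqref{eq:D} gives $BP_2\le o(1)\Psi$.

Suppose now that $p\le m^{\alpha/2-1}$. Split according to whether $\theta_0\ge\sigma$. By exchangeability of $\theta_0,\dots,\theta_n$,
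\[
P_2\le p\,\P(S_n<\sigma)+\P(\theta_0>S_n,\ \theta_0+S_n<2\sigma)\le\Big(p+\frac1{n+1}\Big)\P(S_n<2\sigma).
\]
Markov's inequality gives $\P(S_m-S_n\ge\sigma)\le rp\le1/2$, so $\P(S_n<2\sigma)\le2\P(S_m<3\sigma)$. The event $S_m<3\sigma$ means $\delta>\log(m^\alpha/3)$. By \eqref{eq:psi}, its probability is at most $4m^{-\alpha}\Psi$. Thus $BP_2\le16m^{-\alpha/2}(\log m)\Psi=o(1)\Psi$ in this case too.

Combining Steps 4 and 5 with \eqref{eq:D} and \eqref{eq:split}, the left side of \eqref{eq:goal} is at most $(1-\varepsilon/2+o(1))\Psi$. This is at most $\Psi$ for large $m$. \qed

\section{Proof of Lemma~\ref{lem:hide}}
Write $\mathbf p(x)=(p_1(x),\dots,p_m(x))\in[0,1]^m$.

\paragraph{General noise.} Choose finitely many points of $[0,\infty)$ whose vectors form a basis of the span of $\{\mathbf p(x):x\ge0\}$. The coordinates of $\mathbf p(B)$ in this basis are bounded uniformly in $B$. They define a signed measure $\nu$ on those points for which $m\int V_1\,d\nu_+$ is bounded uniformly in $B$. Any sufficiently large $B$ therefore works.

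\paragraph{Plackett--Luce.} In the variable $w=1/(e^x-1)$,
\[
p_k=\frac{k(1+w)}{k+mw},\qquad V_1=\log\Big(1+\frac1{mw}\Big).
\]
Let $w_1=1/(m^2\log m)$ and $\Delta=\log(1+1/w_1)\le B$. The interval $x\in[0,\Delta]$ corresponds to $w\in[w_1,\infty]$, and $x=B$ corresponds to some $w_0\in(0,w_1]$.

Let $R(w)$ be a real linear combination of $p_1,\dots,p_m$ with $|R|\le1$ on $[w_1,\infty]$. The even rational function $R(w_1+\zeta^2)$ is bounded by $1$ on the real line. Its poles are simple and lie among the points $\pm\mathrm ib_k$, where $b_k=\sqrt{w_1+k/m}$ and $1\le k<m$. Multiply it by $\prod_k(\zeta-\mathrm ib_k)/(\zeta+\mathrm ib_k)$ and apply the maximum principle in the upper half-plane. For $|\zeta|\le1/m$ we have $|\zeta|/b_k\le1/\sqrt{km}\le1/2$. Using evenness to cover the lower half-plane, we obtain
\[
|R(w_1+\zeta^2)|\le\prod_{k=1}^{m-1}\frac{1+|\zeta|/b_k}{1-|\zeta|/b_k}\le\exp\Big(3\sum_{k=1}^{m-1}\frac1{\sqrt{km}}\Big)\le e^6 .
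\]
So $R$ is analytic and bounded by $e^6$ on the disc $|w-w_1|\le m^{-2}$. The Schwarz lemma gives
\[
|R(w_0)-R(w_1)|\le2e^6m^2w_1=\frac{2e^6}{\log m}\eqqcolon\omega .
\]
This holds for every such $R$. By the separating hyperplane theorem, $\mathbf p(B)-\mathbf p(\Delta)$ lies in the convex hull of the compact set $\{\pm\omega\,\mathbf p(x):x\in[0,\Delta]\}$. It therefore equals $\int\mathbf p\,d\nu'$ for a finitely supported signed measure $\nu'$ on $[0,\Delta]$ of total variation at most $\omega$.

Let $\nu$ be $\nu'$ plus a unit mass at $\Delta$. Then $\int\mathbf p\,d\nu=\mathbf p(B)$, and
\[
m\int V_1\,d\nu_+\le m(1+\omega)\log(1+m\log m)<m(\log m+\log\log m+C)\le B
\]
for a suitable universal constant $C$. \qed

\end{document}
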